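# A Tight Tradeoff between Quantum Experiments and Quantum Registers in Sparse Mean Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's multivariate mean value estimator finds the mean of a random vector in $[-1,1]^d$ to $\ell^\infty$ error $\varepsilon$ with $\tilde O(\sqrt d/\varepsilon)$ accesses to the quantum experiment and polylogarithmically many experiment registers. We determine how far this can be improved when at most $r$ coordinates of the mean exceed $\varepsilon/2$ in absolute value. With $K$ registers, the optimal number of accesses is

$$\min\left\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon},\ \frac{(rd)^{1/4}}{\varepsilon}+\frac{\sqrt{rd}}{K\varepsilon^2}\right\}$$

up to factors polylogarithmic in $d/\varepsilon$. Sparsity therefore gives no polynomial saving until about $\sqrt r/\varepsilon$ experiments can be held at once, and more registers then save a factor of up to $(d/r)^{1/4}$. Here $K$ registers means $Kq+o(q)$ qubits for experiments of width $q\to\infty$, and gates are not counted. The lower bound allows arbitrary operations on these qubits and unlimited classical memory. For $r=1$ it holds even for deciding whether the mean is zero. We also show that if only the variances are bounded and $\varepsilon\le1/(6\sqrt d)$, then $\Omega(\sqrt d/\varepsilon)$ accesses are needed regardless of sparsity and memory.

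## I. Introduction

A quantum computer that can run a random experiment coherently, forwards and backwards, estimates its mean quadratically faster than classical sampling. Kothari and O'Donnell obtained the optimal univariate rate from a Grover operator with complex phases [1]. Cornelissen, Hamoudi and Jerbi treated random vectors [2], and Tang combined the two approaches [3]. Besides accesses to the experiment, Tang counts a second resource: the registers that hold experiments.

**Theorem I.1 (Estimators of Ref. [3], Rephrased).** *The mean $\mu$ of a $d$-dimensional random vector with covariance matrix $\Sigma$ can be estimated to $\ell^\infty$ error $\sqrt{\operatorname{tr}\Sigma}/n$, with probability $1-\delta$, using either*

- *$O(n\log\frac d\delta)$ accesses and $O(\log n\log\log n)$ registers, or*
- *$O(nd^{1/4}\log\frac d\delta)$ accesses and $O(1)$ registers.*

The first bound is nearly optimal in the worst case [2]. Ref. [3] leaves open whether structural assumptions allow something better. Its two estimators also raise the question of whether registers can really be exchanged for accesses. We show that for sparse means the two questions have a common answer.

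In the *sparse mean problem*, $X$ takes values in $[-1,1]^d$ with arbitrary correlations, and at most $r$ coordinates satisfy $|\mu^\alpha|>\varepsilon/2$. The task is to output $\tilde\mu$ with $\|\tilde\mu-\mu\|_\infty\le\varepsilon$ with probability at least $2/3$. Throughout, $1\le r\le d$ and $0<\varepsilon\le1/10$, and $\tilde O$ hides powers of $\log(d/\varepsilon)$. A $K$-register algorithm must work for experiments of every width $q$ using $Kq+o(q)$ qubits (Definition II.2).

**Theorem I.2 (Main Result for the Lower Bound).** *Let $\ell=\log_2(d/\varepsilon)$. Suppose a $K$-register algorithm with $T$ accesses solves the sparse mean problem for all $X\in\{\pm1\}^d$ with independent coordinates and at most $r$ nonzero means. Then, for an absolute constant $c>0$,*

$$T\ge\frac{c}{\varepsilon^2\ell^3}\qquad\text{or}\qquad T\ge\frac{c\sqrt d}{\varepsilon\ell}\qquad\text{or}\qquad T\cdot\min\{K,T\}\ge\frac{c\sqrt{rd}}{\varepsilon^2\sqrt\ell}.$$

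*For $r=1$ the same holds for deciding between $\mu=0$ and $\|\mu\|_\infty=3\varepsilon$.*

**Theorem I.3 (Main Result for the Sparse Estimator).** *For every $K\ge1$, a $K$-register algorithm solves the sparse mean problem with*

$$\tilde O\left(\min\left\{\frac1{\varepsilon^2},\ \frac{\sqrt d}{\varepsilon},\ \frac{(rd)^{1/4}}{\varepsilon}+\frac{\sqrt{rd}}{K\varepsilon^2}\right\}\right)$$

*accesses. No bound on the number of other gates is claimed.*

The theorems match up to logarithms for all parameters. For $\varepsilon\le1/\sqrt d$ they give three regimes:

| Registers $K$ | Optimal accesses, up to logarithms |
|---|---|
| $K\le\sqrt r/\varepsilon$ | $\sqrt d/\varepsilon$, as in Theorem I.1 |
| $\sqrt r/\varepsilon\le K\le(rd)^{1/4}/\varepsilon$ | $\sqrt{rd}/(K\varepsilon^2)$ |
| $K\ge(rd)^{1/4}/\varepsilon$ | $(rd)^{1/4}/\varepsilon$ |

For example, take $r=1$ and $d=\varepsilon^{-2}$. With $\varepsilon^{-1}$ registers there is no polynomial advantage over classical sampling. With $\varepsilon^{-3/2}$ registers the cost falls from about $\varepsilon^{-2}$ to about $\varepsilon^{-3/2}$.

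When an access reveals only one coordinate, selecting a near-maximal mean costs $\Theta(\sqrt d/\varepsilon)$ [4, 5]. Our savings come from seeing the whole vector. Ref. [6] also benefits from stored samples, in uniformity testing, but it stores them classically. Theorem I.2 shows that classical storage does not suffice here.

Quantum time–space tradeoffs are known for problems with many outputs [7, 8]. Memory requirements have also been studied for random oracles [9] and for learning from copies of a state [10]. We know of no earlier tight tradeoff between registers and accesses for an invertible experiment.

Sec. II sets up the model. Secs. III and IV construct the estimator, and Sec. V, which can be read independently of them, proves the lower bound. Sec. VI treats heavy tails and the limits of our results.

## II. Preliminaries

### A. Notations and Definitions

The vector $X$ has an unknown distribution $P$ on a known finite set $\mathcal X\subset\mathbb R^d$, and its mean is $\mu=\mu_P$. Greek superscripts index coordinates. The letter $C$ denotes absolute constants that may change from line to line.

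**Definition II.1 (Quantum Experiment).** An experiment of width $q$ for $P$ is a unitary $V$ on $q$ qubits with

$$V|0\rangle=|\mathbf 1\rangle:=\sum_{x\in\mathcal X}\sqrt{P(x)}\,|x\rangle|\mathrm{aux}_x\rangle,$$

where the $|\mathrm{aux}_x\rangle$ are arbitrary unknown unit vectors. An access is one use of controlled-$V$ or controlled-$V^\dagger$.

This is the complete quantum experiment of Ref. [3], with its auxiliary states retained.

**Definition II.2 ($K$-Register Algorithm).** A $K$-register algorithm is a family of procedures, one for each width $q$, that use at most $Kq+o(q)$ qubits as $q\to\infty$ with all other parameters fixed. Between accesses it may apply any operation or measurement, and it may store any amount of classical data. Its cost is the largest number of accesses over all widths and experiments.

As in Ref. [3], workspace whose size does not depend on the width is not charged.

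Let $F$ be a function from $\mathcal X^K$ to a Hilbert space. We identify it with the state

$$\sum_{x\in\mathcal X^K}\Big(\bigotimes_{i=1}^K\sqrt{P(x_i)}\,|x_i\rangle|\mathrm{aux}_{x_i}\rangle\Big)\otimes F(x),$$

whose squared norm is $\|F\|_P^2=\mathbb E_{x\sim P^K}\|F(x)\|^2$. A constant function costs $K$ accesses to prepare. Applying a unitary $U(x)$ to $F(x)$ costs none. Reflecting register $i$ about $|\mathbf 1\rangle$ costs two, even with $i$ in superposition. This reflection maps $F$ to $2\mathbb E_iF-F$, where $\mathbb E_i$ averages over $x_i\sim P$.

### B. Primitives

Our circuits alternate these reflections with unitaries $U(x)$. They are thus generalized Grover operators whose phase is a matrix depending on $K$ samples. We analyze them with the catalyst argument of Belovs and Yolcu [11], which also underlies transducers [12].

**Lemma II.3 (Gram Criterion).** *For each $P$ in a class $\mathcal C$, let $F_P$, $a_P=\bigoplus_{i=1}^Ka_{P,i}$, $b_P=\bigoplus_{i=1}^Kb_{P,i}$, $a'_P$ and $b'_P$ be Hilbert-space-valued functions on $\mathcal X^K$. Assume:*

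- *$\|F_P\|_P=1$, the function $a_{P,i}$ does not depend on $x_i$, and $\mathbb E_ib_{P,i}=0$;*
- *$\|a_P\|_P^2,\|b_P\|_P^2\le\mathcal L$ and $\|a'_P\|_P,\|b'_P\|_P\le\eta$;*
- *for all $P,Q\in\mathcal C$, at every $x$ in the support of both $P^K$ and $Q^K$,*

$$\langle F_P,F_Q\rangle-1=\langle a_P,b_Q\rangle+\langle b_P,a_Q\rangle+\langle a'_P,b'_Q\rangle+\langle b'_P,a'_Q\rangle.\tag{1}$$

*Then for every $n\ge1$, a $K$-register algorithm with $K+2n$ accesses prepares $F_P$ within distance $2\sqrt{\mathcal L/n}+3\eta$ for all $P\in\mathcal C$.*

*Proof.* Let $\mathcal R$ reflect register $i$ on the $i$-th summand. Fix a unit vector $e$ and put

$$v_P=\frac{a_P-b_P}{\sqrt2},\qquad \xi_P=e\oplus\frac{a'_P+b'_P}{\sqrt2},\qquad \tau_P=F_P\oplus\frac{a'_P-b'_P}{\sqrt2}.$$

Then $\mathcal Rv_P=(a_P+b_P)/\sqrt2$. Also $\|v_P\|_P^2\le\mathcal L$, because $a_P$ and $b_P$ are orthogonal states.

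By Eq. (1), at each $x$ the families $\xi_P\oplus\mathcal Rv_P$ and $\tau_P\oplus v_P$ have the same Gram matrix. After enlarging the space, one unitary $U(x)$ therefore maps the first family to the second.

Add a counter $j\in[n]$. In step $j$, apply $\mathcal R$ to the last summand, and then apply $U(x)$ to that summand together with the $j$-th counter component. The $n$ steps perform

$$n^{-1/2}\Big(\sum_j|j\rangle\xi_P\oplus v_P\Big)\longmapsto n^{-1/2}\Big(\sum_j|j\rangle\tau_P\oplus v_P\Big).$$

The two sides are within $\sqrt{\mathcal L/n}+\sqrt2\eta$ of a uniform counter tensored with $e$ and with $F_P$, respectively. We start from the uniform counter tensored with $e$.

At each step the actual function is a polynomial in the numbers $P(x)$, with finitely many vector coefficients. Restricting the workspace to their span makes it finite-dimensional and independent of $q$. ∎

The criterion gives a one-register version of multidimensional phase estimation [2, 3, 13], which we use for small $K$.

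**Corollary II.4 (One-Register Estimator).** *For $X\in[-1,1]^d$, one register and $O(\sqrt d\,\varepsilon^{-1}\log(2d))$ accesses give $\ell^\infty$ error $\varepsilon$ with probability $0.99$.*

*Proof.* Let $u$ range over the grid $\{-\frac{N-1}2,\dots,\frac{N-1}2\}^d$ with $N=\lceil C/\varepsilon\rceil$. Put $F^P_t(u)=N^{-d/2}e^{it\langle u,\mu_P\rangle}$ and $\mathcal L=N\sqrt d$. As functions of $t\in[0,1]$ and $u$, take

$$a_P=\mathcal L^{1/2}F_t^P,\qquad b_P=-i\mathcal L^{-1/2}\langle u,x-\mu_P\rangle F_t^P,\qquad a'_P=b'_P=0.$$

Integrating $\frac d{dt}\langle F_t^P,F_t^Q\rangle$ gives Eq. (1) for $F_1^P$. Moreover $\|a_P\|_P^2=\mathcal L$ and $\|b_P\|_P^2\le N^2\operatorname{tr}\Sigma/\mathcal L\le\mathcal L$.

So $O(\mathcal L)$ accesses prepare $F_1^P$ within distance $0.1$. An inverse Fourier transform then gives each coordinate to error $\varepsilon$ with probability at least $0.8$. Take coordinatewise medians of $O(\log(2d))$ runs. ∎

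## III. Key Subroutine Analysis

The estimators of Ref. [3] attach the phase $e^{i\langle w,\mu\rangle}$ to a control vector $w$. We attach the real weight $e^{\langle w,\mu\rangle}$.

Informally, $K$ samples provide the proxy $\prod_i(1+\langle w,x_i\rangle/K)$ for this weight. Its factors stay positive for typical $w$ with $\|w\|_2\lesssim K$. Such a $w$ can have $s\approx(K\varepsilon)^2$ entries of size $1/\varepsilon$, so it probes $s$ coordinates at once. This section makes the idea precise.

### A. Sampling a Tilted Distribution

Let $(\pi_t)_{0\le t\le t_1}$ be known probability measures on $\mathbb R^d$ with all exponential moments, where $\pi_0$ is the point mass at $0$. Define

$$d\nu_t^P(w)=e^{\langle w,\mu_P\rangle}\,d\pi_t(w)/Z_t^P,$$

with $Z^P_t$ the normalizing constant. We call $v_t^P(w)$ a *velocity* if

$$\int g\,d\nu_t^P=g(0)+\int_0^t\!\!\int\langle v_{t'}^P,\nabla g\rangle\,d\nu_{t'}^P\,dt'\tag{2}$$

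for every $C^1$ function $g$ whose gradient grows at most exponentially.

**Theorem III.1 (Tilted Sampling).** *Let $X\in[-1,1]^d$. Suppose each $P\in\mathcal C$ has a velocity such that, for all $0<t\le t_1$ and independent $w\sim\nu_t^P$ and $X\sim P$,*

$$\mathbb E\langle v_t^P,X\rangle^2\le\lambda(t)^2,\qquad \mathbb E\|v_t^P\|_2^4\le\lambda'(t)^4,\qquad \mathbb P\big[|\langle w,X\rangle|>K/32\big]\le\zeta .$$

*Here $\lambda,\lambda'$ are known positive functions with integrals $\mathcal L,\mathcal L'$. Put $\varrho=\sqrt d\,(\zeta+2^{-K})^{1/4}$. Then $K$ registers and $K+2n$ accesses suffice to sample $\nu_{t_1}^P$ within total variation distance*

$$2\sqrt{\mathcal L/n}+4\sqrt{\varrho\mathcal L'}.$$

The weight $M$ in the proof is a truncated form of the classical Poisson estimator of an exponential [14]. Flows also serve as catalysts in the quantum annealing of Ref. [15].

*Proof.* **The states.** Let $k=K/16$. Fix a $C^1$ function $\varphi:\mathbb R\to[\frac14,2]$ with $0\le\varphi'\le1$ and $\varphi(y)=1+y$ for $|y|\le\frac12$. Set

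$$L_w(x)=k\,\varphi(\langle w,x\rangle/k),\qquad \bar L_P(w)=\mathbb E_PL_w(X)\le K/8 .$$

For $I\subseteq[K]$ and $x\in\mathcal X^K$, define

$$M(w,I,x)=\frac{(K-|I|)!}{K!}\prod_{i\in I}L_w(x_i),\qquad z_P(w)=\mathbb E_{P^K}\sum_IM=\sum_{j=0}^K\frac{\bar L_P^{\,j}}{j!},$$

and

$$F_t^P(w,I,x)=\left(\frac{e^{\langle w,\mu_P\rangle}}{Z_t^P}\cdot\frac{M(w,I,x)}{z_P(w)}\right)^{1/2}.$$

We view $F_t^P$ as a function of $x$ with values in $L^2(\pi_t)\otimes\mathbb C^{2^K}$. It is a unit state, and measuring $w$ gives exactly $\nu_t^P$. Given $w$, the probability of $I=[K]$ is at most $\bar L_P^K/K!\le(e/8)^K\le2^{-K}$.

All gradients below are in $w$. Define

$$\rho_P(w,I)=\mathbf 1_{I\ne[K]}\nabla\bar L_P-\mu_P,\qquad \bar\rho_P(w)=\nabla\ln z_P-\mu_P .$$

In the state $F_t^P$, the second vector is the conditional mean of the first given $w$. Since $\nabla L_w(x)=\varphi'(\langle w,x\rangle/k)\,x$,

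$$\|\nabla\bar L_P-\mu_P\|_2\le\sqrt d\;\mathbb P_X\big[|\langle w,X\rangle|>K/32\big].$$

Together with $\|\mu_P\|_2\le\sqrt d$ and Jensen's inequality, this gives

$$\mathbb E\|\bar\rho_P\|_2^4\le\mathbb E\|\rho_P\|_2^4\le\varrho^4.\tag{3}$$

**The Gram matrix.** Fix $P,Q,x$ and let $G_t=\langle F_t^P,F_t^Q\rangle$, so that $G_0=1$. Put

$$g_{PQ}(w)=e^{\langle w,\mu_Q-\mu_P\rangle/2}\,(z_Pz_Q)^{-1/2}\sum_IM .$$

Then $\int g_{PQ}\,d\nu_t^P=G_t\sqrt{Z_t^Q/Z_t^P}$. Thus $G_t$ is the geometric mean of this integral and the one with $P$ and $Q$ exchanged. By Eq. (2), for almost every $t$,

$$\dot G_t=\tfrac12\sqrt{Z_t^P/Z_t^Q}\int\langle v_t^P,\nabla g_{PQ}\rangle\,d\nu_t^P+(P\leftrightarrow Q).$$

The product rule gives

$$\nabla\sum_IM=\sum_{I\ne[K]}M(w,I,x)\,\frac1{K-|I|}\sum_{i\notin I}\nabla L_w(x_i).$$

Write $h_{P,i}=\nabla L_w(x_i)-\nabla\bar L_P$, and read an empty average as zero. Substituting, we obtain

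$$\dot G_t=\frac12\int\sum_IF_t^PF_t^Q\Big\langle v_t^P,\ \frac{\sum_{i\notin I}h_{P,i}}{K-|I|}+\rho_P-\frac{\bar\rho_P}2-\frac{\bar\rho_Q}2\Big\rangle\,d\pi_t+(P\leftrightarrow Q).\tag{4}$$

**The catalysts.** Use the measure $dt\,d\pi_t(w)$ and sum over $I$. For $i\in I$ let $a_{P,i}=b_{P,i}=0$. For $i\notin I$ let

$$a_{P,i}=\sqrt{\frac{\lambda}{2(K-|I|)}}\,F_t^P,\qquad b_{P,i}=\frac{\langle v_t^P,h_{P,i}\rangle}{\sqrt{2\lambda(K-|I|)}}\,F_t^P .$$

With an extra tensor factor $\mathbb R\oplus\mathbb R^d$, also let

$$a'_P=\sqrt{\frac{\varrho\lambda'}2}\,F_t^P\Big(1,\ \frac{v_t^P}{\lambda'}\Big),\qquad b'_P=\frac{F_t^P}{\sqrt{2\varrho\lambda'}}\Big(\big\langle v_t^P,\rho_P-\tfrac12\bar\rho_P\big\rangle,\ -\tfrac12\lambda'\bar\rho_P\Big).$$

The integral of Eq. (4) over $t$ is exactly Eq. (1).

For $i\notin I$, the function $F_t^P$ does not depend on $x_i$, and $\mathbb E_ih_{P,i}=0$. Since $|\varphi'|\le1$, we have $\mathbb E_i\langle v,h_{P,i}\rangle^2\le\mathbb E_X\langle v,X\rangle^2$. Hence $\|a_P\|_P^2,\|b_P\|_P^2\le\mathcal L/2$.

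Eq. (3) and Cauchy–Schwarz give $\|a'_P\|_P^2\le\varrho\mathcal L'$ and $\|b'_P\|_P^2\le\frac54\varrho\mathcal L'$. Apply Lemma II.3 and measure $w$. ∎

### B. Quantum Subroutine

Fix $s$ with $r\le s\le\sqrt{rd}$, put $\kappa=s/d$, and let $\beta\ge1$. Independently for each $\alpha$, take a Poisson process on $[0,\beta]$ with intensity $te^{\xi\mu^\alpha}d\xi/\beta$. Let $Y_t^\alpha$ be the sum of its points.

**Theorem III.2 (Poisson Sampler).** *Let $X\in[-1,1]^d$. Suppose at most $r$ coordinates have $\mu^\alpha>0$, and $e^{\beta\mu^\alpha}\le8/\kappa$ for all $\alpha$. Then $Y_\kappa$ can be sampled within total variation distance $\delta$ using*

- *$p\beta\sqrt{rd/s}$ accesses, and*
- *$p\beta\sqrt s$ registers,*

*where $p$ is polynomial in $\log(2d\beta)$ and $1/\delta$.*

*Proof.* Put $\gamma_\alpha=\max\{1,e^{\beta\mu^\alpha}\}$ and $A=\beta\sqrt s$. The assumptions give

$$\kappa\sum_\alpha\gamma_\alpha\le9s,\qquad\kappa\sum_\alpha\gamma_\alpha^2\le65\,rd/s.\tag{5}$$

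We have $\mathbb EY_t=t\bar c$ for an unknown vector with $0\le\bar c^\alpha\le\beta\gamma_\alpha$. Also $\operatorname{Var}Y_t^\alpha\le t\beta^2\gamma_\alpha$.

Fix $x\in[-1,1]^d$ and $t\le\kappa$. Since $e^y-1-y\le y^2$ for $|y|\le1$, Eq. (5) gives $\mathbb E\exp(\pm\langle Y_t-t\bar c,x\rangle/A)\le e^9$. So for any $R\ge2$,

$$\mathbb P\big[|\langle Y_t-t\bar c,x\rangle|>RA\big]\le2e^{9-R}.\tag{6}$$

We need a known substitute for $\bar c$. Call $c$ *good for $t_1$* if

$$\mathbb P_X\big[t_1|\langle c-\bar c,X\rangle|>2RA\big]\le e^{-R/2}\quad\text{and}\quad \mathbb E_X\langle c-\bar c,X\rangle^2+\|c-\bar c\|_2^2\le\frac{R^2A^2}{t_1^2}.$$

**Sampling from a good center.** Let $c$ be good for $t_1\le\kappa$. Let $\pi_t$ be the law that $w=Y_t-tc$ would have if $\mu$ were zero. Its tilt $\nu_t^P$ is the actual law of $Y_t-tc$.

Define $\psi_\alpha(\xi)=\int_\xi^\beta e^{(\xi'-\xi)\mu^\alpha}d\xi'$, and let $e_\alpha$ be the $\alpha$-th basis vector. The generator of a compound Poisson process gives

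$$\begin{aligned}\frac d{dt}\mathbb Eg(w)+\mathbb E\langle c,\nabla g(w)\rangle&=\sum_\alpha\int_0^\beta\mathbb E\big[g(w+\xi e_\alpha)-g(w)\big]\,e^{\xi\mu^\alpha}\frac{d\xi}\beta\\&=\sum_\alpha\int_0^\beta\mathbb E\big[\partial_\alpha g(w+\xi e_\alpha)\big]\,\psi_\alpha(\xi)\,e^{\xi\mu^\alpha}\frac{d\xi}\beta .\end{aligned}$$

The Mecke formula [16, Theorem 4.1] states that a Poisson process $\omega$ of intensity $\sigma$ satisfies $\mathbb E\sum_{\xi\in\omega}H(\xi,\omega)=\int\mathbb EH(\xi,\omega\cup\{\xi\})\,d\sigma(\xi)$. It follows that $\frac d{dt}\mathbb Eg=\mathbb E\langle u,\nabla g\rangle$, where

$$u^\alpha=\frac1t\sum_{\xi\text{ in process }\alpha}\psi_\alpha(\xi)-c^\alpha .$$

Thus $v_t=\mathbb E[u\mid w]$ is a velocity. By Jensen's inequality it suffices to bound the moments of $u$.

The coordinates of $u$ are independent, and $\mathbb Eu=\bar c-c$. Both $\psi_\alpha$ and $\psi_\alpha e^{\xi\mu^\alpha}$ are at most $\beta\gamma_\alpha$. Hence $u^\alpha$ has variance at most $(\beta\gamma_\alpha)^2/t$ and fourth central moment at most $(\beta\gamma_\alpha)^4(3t^{-2}+t^{-3})$. By Eq. (5) and $t\le1$, we may take

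$$\lambda(t)=9\beta\sqrt{\frac{rd}{s\kappa t}}+\frac{RA}{t_1},\qquad\lambda'(t)=18\beta d\,t^{-3/4}+\frac{RA}{t_1}.$$

Their integrals satisfy $\mathcal L=O(R\beta\sqrt{rd/s})$ and $\mathcal L'=O(R\beta d)$.

By Eq. (6) and goodness, the last hypothesis of Theorem III.1 holds with $K=\lceil96RA\rceil$ and $\zeta=2e^{9-R}+e^{-R/2}$. Given $\delta'$, take $R=C(\log(2d\beta)+1/\delta')$ and $n=\lceil16\mathcal L/\delta'^2\rceil$. The theorem then samples $Y_{t_1}=w+t_1c$ within distance $\delta'$.

**Finding good centers.** Let $J=\lceil\log_2(9s)\rceil$. For $t_1=2^{-J}\kappa$ we have $t_1\|\bar c\|_1\le\beta\le A$, so $c=0$ is good.

Given an exact sample of $Y_{t_1/2}$, put $c=2Y_{t_1/2}/t_1$. By Eq. (6) and Markov's inequality, the first goodness condition fails with probability at most $2e^{9-R/2}$. The left side of the second has expectation at most $36A^2/t_1^2$, so it fails with probability at most $36/R^2$. These probabilities sum to at most $\delta'$.

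We can therefore double $t_1$ until it reaches $\kappa$, reusing the registers each time. Take $\delta'=\delta/(2J+2)$. ∎

## IV. Sparse Mean Value Estimator

The sampler requires that no $\beta\mu^\alpha$ be too large. We raise $\beta$ slowly and remove each coordinate before it violates this condition.

> **Algorithm 1: Sparse Mean Value Estimator**
>
> **Data:** an experiment for $X$, and parameters $\varepsilon$, $r$ and $s\in[r,\sqrt{rd}]$.
> **Result:** an estimate $\tilde\mu$.
>
> 1. Set $\kappa=s/d$, $h=\ln(e/\kappa)$ and $H=\emptyset$.
> 2. For each sign $\pm$, and for $\beta=1,\,1+\frac1h,\,(1+\frac1h)^2,\dots$ up to the first value that is at least $4h/\varepsilon$:
>    - Let $X'^\alpha=(\pm X^\alpha-\varepsilon/2)/2$ for $\alpha\notin H$, and $X'^\alpha=0$ for $\alpha\in H$.
>    - Draw $\lceil Ch\log(d/\varepsilon)\rceil$ samples of $Y_\kappa$ for $X'$, and add their supports to $H$.
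> 3. Estimate the coordinates in $H$ by Corollary II.4. Output $0$ for the others.

**Theorem IV.1 (Analysis of Algorithm 1).** *For some $p=\operatorname{polylog}(d/\varepsilon)$, the algorithm solves the sparse mean problem with at most $p\sqrt{rd/s}/\varepsilon$ accesses and $p\sqrt s/\varepsilon$ registers.*

*Proof.* The algorithm draws $n_0=\operatorname{polylog}(d/\varepsilon)$ samples. Run Theorem III.2 with $\delta=1/(100n_0)$. At a cost of $0.01$ in probability, we may treat the samples as exact as long as its hypotheses hold.

The mean $\mu'$ of $X'$ always has at most $r$ positive coordinates. We claim that $\beta\mu'^\alpha\le h+1$ for all $\alpha$ at the start of every round. This gives $e^{\beta\mu'^\alpha}\le e^2/\kappa\le8/\kappa$, as the sampler requires.

The claim holds at $\beta=1$. If $y=\beta\mu'^\alpha\ge h$, then process $\alpha$ has total intensity

$$\kappa\,\frac{e^y-1}y\ge\frac{e-\kappa}h\ge\frac1h .$$

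By a union bound, with probability $0.99$ every such coordinate joins $H$ in that round, in all rounds. The remaining coordinates have $\beta\mu'^\alpha<h$, so the claim survives multiplying $\beta$ by $1+1/h$.

After the last round for either sign, every $\alpha\notin H$ has $\mu'^\alpha<\varepsilon/4$. Hence $|\mu^\alpha|<\varepsilon$ outside $H$.

By Eq. (5), each sample has at most $9s$ nonzero coordinates in expectation. We abort if $|H|>900n_0s$, which adds at most $0.01$ to the failure probability. Step 3 then costs $\tilde O(\sqrt s/\varepsilon)$ accesses. The bounds follow from $\beta=O(h/\varepsilon)$ and $s\le rd/s$. ∎

*Proof of Theorem I.3.* Classical sampling gives $\tilde O(1/\varepsilon^2)$ and Corollary II.4 gives $\tilde O(\sqrt d/\varepsilon)$, both with one register. If $K<p\sqrt r/\varepsilon$, the latter is already $\tilde O(\sqrt{rd}/(K\varepsilon^2))$. Otherwise apply Theorem IV.1 with $s=\min\{\sqrt{rd},(K\varepsilon/p)^2\}$. ∎

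## V. Lower Bound

We record the algorithm's samples in a database, following Zhandry [17], and track an adversary progress measure in the sense of Ambainis [18]. The main difficulty is that a general algorithm need not keep its samples in separate registers. Sec. V B defines which samples it can still return to the experiment, and shows that there are at most $K$ of them.

### A. The Hard Experiments

Let $m=\lfloor d/r\rfloor$, $\eta=3\varepsilon$ and $\gamma=\operatorname{artanh}\eta\le\frac12$. Label $rm$ of the coordinates by pairs $\alpha=(j,v)\in[r]\times[m]$.

For $\theta\in\{0,\dots,m\}^r$, let $P_\theta$ be the product distribution on $\mathcal X=\{\pm1\}^d$ in which coordinate $(j,v)$ has mean $\eta$ if $\theta_j=v$. All other coordinates are unbiased. Draw the $\theta_j$ independently, equal to $0$ with probability $\frac12$ and otherwise uniform in $[m]$.

An estimator determines the *pattern* $(\mathbf 1_{\theta_j\ne0})_{j\le r}$. After a constant number of repetitions, we may assume that it does so with error at most $1/512$. We write $T\ge1$ for the resulting number of accesses.

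For independent uniform signs $z_{i,x,y}$, where $i\in[M]$ and $y\in[N]$, put

$$|\psi\rangle=\sum_{i,x,y}z_{i,x,y}\sqrt{\frac{P_\theta(x)}{MN}}\,|i,x,y\rangle,\qquad V=I-(|\psi\rangle-|0\rangle)(\langle\psi|-\langle0|).$$

Here $|0\rangle$ is an additional basis state. For every choice of signs, $V=V^\dagger$ is an experiment for $P_\theta$. We count the control qubit as part of the query register, set to $1$ in all the displayed kets.

We will fix $M$ and let $N\to\infty$ through powers of two. The width is $\log_2N+O(1)$, so the quantum memory $A$ satisfies

$$\dim A/N^{K+1}\to0.\tag{7}$$

We purify the algorithm as follows. Before access $t$, it applies a unitary $U_t$ to $A$ and a fresh system $E_t$. This unitary is controlled by the computational basis of $E_1,\dots,E_{t-1}$, which hold the classical memory. A last unitary $U_{T+1}$ writes the output in $E_{T+1}$. We also hold $\theta$ and the signs in superposition.

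In the Hadamard basis, the sign register holds a set $D$ of triples, initially empty. Multiplication by $z_{i,x,y}$ toggles the triple $(i,x,y)$. Preparing $|\psi\rangle$ therefore becomes the isometry

$$|D\rangle\longmapsto\sum_{i,x,y}\sqrt{\frac{P_\theta(x)}{MN}}\;|i,x,y\rangle\,|D\,\triangle\,\{(i,x,y)\}\rangle .$$

Restrict the sum to labels $i$ that do not occur in $D$, and renormalize. Different $D$ have images on disjoint sets of basis vectors. So on sets of size $O(T)$ this changes the map by $O(\sqrt{T/M})$ in operator norm. By a hybrid argument, we can fix $M>T$, independent of $N$, so that the modified process errs with probability at most $1/256$. We study this process from now on.

Its database consists of $M$ *cells*. Each is empty or holds a value $x$ and a tag $y$. Let $c_{i,x}$ fill the empty cell $i$ with the value $x$ and with a tag maximally entangled with a new system $\mathbb C^N$. It vanishes if cell $i$ is occupied. Define

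$$J_x=\sum_i|i,x\rangle\,c_{i,x}\,(M-|D|)^{-1/2},\qquad W=\frac1{\sqrt2}\Big(\sum_x\sqrt{P_\theta(x)}\,J_x-Z\Big),$$

where $Z$ appends a query register in state $|0\rangle$.

An access is the reflection $I-2\Pi$, with $\Pi=WW^\dagger$. It adds at most one cell, so $|D|\le T<M$ throughout. On these databases the $J_x$ and $Z$ are isometries with mutually orthogonal ranges.

We will use one simple inequality twice. Let $n\ge0$ be a function of $\theta$ and of the multiset of stored values that does not decrease when a value is added. Then

$$\|n^{1/2}W^\dagger\Psi\|^2\le\sum_x\|n^{1/2}J_x^\dagger\Psi\|^2+\|n^{1/2}Z^\dagger\Psi\|^2\le\|n^{1/2}\Psi\|^2.\tag{8}$$

The first step is Cauchy–Schwarz. The second uses monotonicity and the orthogonality of the ranges.

### B. Live and Dead Cells

Fix a free ultrafilter on the values of $N$. From now on a vector is a norm-bounded sequence of vectors, one for each $N$. Inner products are limits along the ultrafilter, and null sequences are identified with zero. This gives a Hilbert space, the ultraproduct, on which norm-bounded sequences of operators act. Inequalities that are uniform in $N$ pass to the limit.

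Fix a time $t$. Call $\theta$, the cells and $E_1,\dots,E_t$ the *outside*. A *holder* is any further system, and we consider joint vectors of the outside and a holder. The actual holder is $AE_{t+1}\cdots E_{T+1}$.

A *holder map* is a bounded map from one holder to another, possibly controlled by the computational basis of $E_1,\dots,E_t$. The operator $c_{i,x}$ gives its new system $\mathbb C^N$ to the holder.

**Definition V.1 (Live and Dead).** For each holder, let $\Lambda_i^t$ be the projector onto the closed span of all vectors

$$a\,c_{i,x}\,\xi,$$

where $x\in\mathcal X$, the vector $\xi$ has an arbitrary holder, and $a$ is a holder map into the given one. Let $\Delta_i^t=\mathbf 1_{\text{cell }i\text{ occupied}}-\Lambda_i^t$. Cell $i$ is *live* at time $t$ on the range of $\Lambda_i^t$, and *dead* on the range of $\Delta_i^t$.

For maps between different holders, "commutes" below means that the map intertwines the corresponding projectors.

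**Lemma V.2 (Structure of Live Cells).**

*(a) $\Lambda_i^t$ commutes with holder maps, operators on $\theta$, functions of the cells' occupancies and values, and every $c_{j,x}$ with $j\ne i$.*

*(b) All the $\Lambda_i^t$ commute with each other, and $\Delta_i^t\le\Delta_i^{t'}$ for $t\le t'$.*

*(c) The projector "cell $i$ is dead at time $t$ and has value $x$" commutes with $Z$ and every $J_{x'}$. It also commutes with every operation after $U_t$.*

*(d) Suppose the holder consists of $A$, or a part of $A$, together with $E_{t+1},\dots,E_{T+1}$ in their initial states. Then at most $K$ cells are live at time $t$.*

*Proof.* (a) An operator commutes with the projector if both it and its adjoint preserve the closed span. For the first three kinds of operator this is immediate. It also holds for $c_{j,x'}$, which passes through $a$ and $c_{i,x}$ and is absorbed into $\xi$.

For the adjoint, we have $c_{j,x'}^\dagger\,a\,c_{i,x}\xi=a'c_{i,x}\xi'$. Here $\xi'$ is obtained from $\xi$ by projecting cell $j$ on the value $x'$, moving its tag to the holder, and leaving the cell empty. The holder map $a'$ applies $a$ and then contracts that tag and the relevant system $\mathbb C^N$ against the maximally entangled state. Neither step increases norms.

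(b) Let $t\le t'$. Count $E_{t+1},\dots,E_{t'}$ as part of the holders. A spanning vector for time $t'$ is then also one for time $t$, so $\Lambda_i^{t'}\le\Lambda_i^t$. For $j\ne i$, part (a) gives

$$\Lambda_j^t\,a\,c_{i,x}\xi=a\,c_{i,x}\Lambda_j^t\xi.\tag{9}$$

Thus the self-adjoint operator $\Lambda_j^t$ preserves the range of $\Lambda_i^{t'}$, and the two commute.

(c) By (a), the projector commutes with $Z$ and with the terms of $J_{x'}$ that fill a cell other than $i$. Its products with the remaining term vanish in both orders, because $c_{i,x'}$ requires an empty cell and produces a live one. So it commutes with accesses. The later unitaries $U_{t'}$ are holder maps.

(d) Appending systems in their initial states is a holder map. By (a), we may therefore take the holder to have dimension at most $\dim A$. Applying Eq. (9) repeatedly shows that the range of a product of $K+1$ distinct live projectors lies in the closed span of the vectors

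$$a\,c_{i_1,x_1}\cdots c_{i_{K+1},x_{K+1}}\xi .$$

Fix a basis value of $E_1,\dots,E_t$. Before $a$ acts, the holder's reduced state has the form $N^{-(K+1)}I\otimes\rho$. The map $a$ has rank at most $\dim A$, so the squared norm afterwards is at most $\|a\|^2\operatorname{tr}\rho\cdot\dim A/N^{K+1}$. Summing over the basis values gives at most $\|a\|^2\|\xi\|^2\dim A/N^{K+1}$. By Eq. (7), all these vectors are zero. ∎

We can now treat $\theta$, the stored values and the cells' times of death as jointly distributed classical variables.

### C. Sums over Few Cells

For a set $I$ of occupied cells, let $S_I\in\mathbb R^d$ be the sum of their values. Define

$$n_k(y)=\max_{|I|\le k}\#\{\alpha\text{ unbiased under }\theta:\ S_I^\alpha>y\}.$$

**Lemma V.3 (Few Large Sums).** *Let $1\le k\le T$ and $y>0$, with $y^2\ge4k\ln d$. At every time,*

$$\mathbb E\,n_k(y)\le\frac{12k^2\ln(2eT/k)}{y^2}.$$

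*Proof.* We use a weighted form of the recursion in Refs. [8, 19]. Fix $\theta$ and a vector $u$ supported on its unbiased coordinates. The function $g(x)=e^{\langle u,x\rangle-\|u\|_2^2/2}$ has mean at most $1$ under $P_\theta$. Let $e_j$ be the $j$-th elementary symmetric polynomial in the numbers $g(x)$, taken over the stored values.

Write $e_j=e_j'+h_j$, where $h_j=\sum_xg(x)J_xe_{j-1}J_x^\dagger$. Since $e_jJ_x=J_x(e_j+g(x)e_{j-1})$, the operator $e_j'$ is positive and satisfies $e_j'W=We_j$. Hence it commutes with accesses. By Eq. (8),

$$\|h_j^{1/2}\Pi\Psi\|^2\le\tfrac12\|e_{j-1}^{1/2}W^\dagger\Psi\|^2\le\tfrac12\|e_{j-1}^{1/2}\Psi\|^2 .$$

So an access increases $\sqrt{\mathbb Ee_j}$ by at most $\sqrt{2\,\mathbb Ee_{j-1}}$, while the $U_t$ leave it unchanged. Induction gives $\mathbb Ee_j\le2^j\binom Tj^2$. With $B=(2eT/k)^{2k}$, it follows that

$$\mathbb E\sum_{|I|\le k}e^{\langle u,S_I\rangle}\le B\,e^{k\|u\|_2^2/2}.$$

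Put $z=y^2/(4k)\ge\ln d$. Expanding the product below and applying this bound to each term gives

$$\mathbb E\,e^{zn_k(y)}\le\mathbb E\sum_{|I|\le k}\ \prod_{\alpha\text{ unbiased}}\big(1+e^{-3z+yS_I^\alpha/k}\big)\le B(1+e^{-z})^d\le eB .$$

Jensen's inequality finishes the proof. ∎

### D. The Progress Measure

*Proof of Theorem I.2.* Assume $T\le c/(\varepsilon^2\ell^3)$ for a small constant $c$, since otherwise the first alternative holds. Put $k=\min\{K,T\}$ and $y_0=1/(4\gamma)$. The assumption ensures that Lemma V.3 applies at every threshold $y\ge y_0/(3\ell)$.

Call $\alpha$ *stopped by time $t$* if, for some $t'\le t$, the $\alpha$-th coordinates of the cells dead at time $t'$ sum to more than $y_0$. Let $Q_\alpha^t$ be the projector onto "not stopped by time $t$", with $Q^0_\alpha=I$. Let $S$ be the sum of all stored values.

Fix a $C^2$ function $f:\mathbb R\to[0,2]$ with bounded first and second derivatives, such that $f(y)=e^{y/2}$ for $y\le1$. Define

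$$\Gamma_j^t=\frac1{\sqrt m}\sum_{v=1}^m|v\rangle\langle0|_{\theta_j}\,f\big(\gamma S^{(j,v)}\big)\,Q^t_{(j,v)},\qquad\Gamma^t=\sum_{j=1}^r\big(\Gamma_j^t+\Gamma_j^{t\dagger}\big).$$

Each $\Gamma_j^t$ has norm at most $2$. The factor $f$ is a capped version of the square root of the likelihood ratio, up to normalization.

**Endpoints.** Initially the database is empty, and $\langle\Gamma^0\rangle=r$.

At the end, let $\mathsf E$ be the projector onto a correct output. The operator $\Gamma_j^T$ changes the pattern and commutes with the output register, so $\mathsf E\Gamma_j^T\mathsf E=0$. The incorrect part of the state has norm at most $1/16$. Hence $|\langle\Gamma_j^T\rangle|\le\frac14$, and $\langle\Gamma^T\rangle\le r/2$.

The unitary $U_t$ commutes with $\Gamma^{t-1}$. The drop of $r/2$ must therefore come from accesses and from replacing $\Gamma^{t-1}$ by $\Gamma^t$.

**Accesses.** Consider access $t$ on the state $\Psi$. Write $\Gamma=\Gamma^t$ and $\chi=W^\dagger\Psi$. Since $(I-\Pi)W=0$, the change in $\langle\Gamma\rangle$ is at most

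$$4\|(I-\Pi)\Gamma\Pi\Psi\|\le4\|(\Gamma W-W\Gamma)\chi\|.$$

We have $S^\alpha J_x=J_x(S^\alpha+x^\alpha)$ and $S^\alpha Z=ZS^\alpha$. By Lemma V.2(c), $Q_\alpha^t$ commutes with $J_x$ and $Z$. A transition $\theta'\to\theta$ that switches the bias of $\alpha$ on $(+)$ or off $(-)$ therefore contributes

$$\frac1{\sqrt{2m}}\,|\theta\rangle\langle\theta'|\sum_x\sqrt{P_\theta(x)}\,J_x\Big[f(y+\gamma x^\alpha)(1+\eta x^\alpha)^{\mp1/2}-f(y)\Big]Q_\alpha^t$$

to $\Gamma W-W\Gamma$, where $y=\gamma S^\alpha$.

Since $x^\alpha=\pm1$, the bracket can be written as $\phi_\pm(y)+\sigma_\pm(y)(x^\alpha-\mu_\theta^\alpha)$. Taylor expansion gives $|\phi_\pm|\le C\varepsilon^2$ and $|\sigma_\pm|\le C\varepsilon$. Moreover $1+\eta x^\alpha=e^{\gamma x^\alpha}/\cosh\gamma$, so

$$\sigma_+(y)=0\quad\text{whenever }y\le1-\gamma.\tag{10}$$

The $\phi$ terms have norm at most $C\varepsilon^2$ for each $j$, and hence at most $Cr\varepsilon^2$ in total.

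The $\sigma$ terms for distinct pairs $(\theta,\alpha)$ have orthogonal ranges, because the coordinates of $P_\theta$ are independent. Each such pair determines $\theta'$. Their total squared norm on $\chi$ is thus at most $C\varepsilon^2/m$ times the expected number of transitions out of $\theta'$ with $\sigma_\pm Q^t_\alpha\ne0$.

At most $r$ transitions switch a bias off. By Eq. (10), one that switches a bias on counts only if $\alpha$ is unbiased, is not stopped, and has $\gamma S^\alpha>\frac12$. In that case the live cells contribute more than $y_0$ to $S^\alpha$. By Lemma V.2(d) at most $k$ cells are live, so at most $n_k(y_0)$ such transitions count.

Eq. (8) and Lemma V.3 bound the expectation of $n_k(y_0)$ in $\chi$ by $Ck^2\varepsilon^2\ell$. One access therefore changes $\langle\Gamma\rangle$ by at most

$$Cr\varepsilon^2+C\varepsilon\sqrt{\frac{r+k^2\varepsilon^2\ell}m}.\tag{11}$$

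**Stopping.** For $\alpha=(j,v)$, let $p_{\alpha,t}$ be the probability that $\alpha$ stops at time $t$ and $\theta_j=v$. Let $p'_{\alpha,t}$ be the probability that it stops at time $t$ and $\theta_j=0$. Replacing $\Gamma^{t-1}$ by $\Gamma^t$ changes the expectation by at most

$$\frac4{\sqrt m}\sum_\alpha\sqrt{p_{\alpha,t}\,p'_{\alpha,t}}.$$

By Lemma V.2(c), these probabilities can all be computed in the final state. Thus $\sum_{\alpha,t}p_{\alpha,t}\le r$, and $\sum_{\alpha,t}p'_{\alpha,t}$ is at most the expected number of stopped unbiased coordinates.

To bound that number, order the at most $T$ dead cells by their times of death. A stopped coordinate has a prefix sum above $y_0$. Every prefix is a union of at most $1+\log_2T\le3\ell$ dyadic blocks, so some block has a sum above $y_0/(3\ell)$. There are at most $T/b$ blocks of size $b$. Lemma V.3 gives

$$\sum_{\alpha,t}p'_{\alpha,t}\le\sum_{b=2^i\le T}\frac Tb\cdot Cb^2\varepsilon^2\ell^2\ln\frac{2eT}b\le CT^2\varepsilon^2\ell^2 .$$

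By Cauchy–Schwarz, the total change from stopping is at most

$$CT\varepsilon\ell\sqrt{r/m}.\tag{12}$$

**Combining the bounds.** Eqs. (11) and (12) give

$$\frac r2\le CTr\varepsilon^2+CT\varepsilon\ell\sqrt{\frac rm}+CTk\varepsilon^2\sqrt{\frac\ell m}.$$

The first term is at most $r/4$ when $c$ is small, so one of the others is at least $r/8$. Since $rm\ge d/2$, these two cases are the remaining alternatives of the theorem.

We used only that the algorithm finds the pattern. For $r=1$, this is the stated decision problem. ∎

## VI. Discussion

### A. Bounded Variance Is Not Enough

Theorem I.1 assumes only a finite covariance, whereas Theorem I.3 assumes bounded coordinates. Some assumption beyond the variance is necessary. The following example adapts the argument of Beame and Machmouchi for surjectivity [20].

**Theorem VI.1 (Heavy Tails).** *Let $\varepsilon\le1/(6\sqrt d)$. Suppose an algorithm attains $\ell^\infty$ error $\varepsilon$ with probability $2/3$ whenever every coordinate has variance at most $1$ and at most one mean is nonzero. Then it uses $\Omega(\sqrt d/\varepsilon)$ accesses, whatever its memory.*

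*Proof.* Let $a=\lfloor1/(6\varepsilon\sqrt d)\rfloor$. A *balanced* string of length $2ad$ contains each symbol of $[d]$ exactly $a$ times, together with $ad$ blanks. A *deficient* string is obtained from a balanced one by blanking one non-blank position.

The experiment reads a uniformly random position and returns

$$X^\alpha=\sqrt d\left(\frac1{2d}-\mathbf 1_{\text{symbol}=\alpha}\right).$$

Every variance is at most $\frac12$. A balanced string gives mean zero. A deficient string gives exactly one nonzero mean, equal to $1/(2a\sqrt d)\ge3\varepsilon$. So the algorithm distinguishes the two kinds.

Ambainis's theorem [18] considers a relation between two sets of strings in which the strings have at least $n_0$ and $n_1$ partners, respectively. If each string differs from at most one partner at any given position, it gives a lower bound of $\Omega(\sqrt{n_0n_1})$ queries. Relate balanced and deficient strings that differ in one position. Then $n_0,n_1\ge ad=\Omega(\sqrt d/\varepsilon)$. ∎

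### B. Limitations

The lower bound uses arbitrarily wide experiments, and the limit in Sec. V B gives no estimate of the width at which it takes effect. The estimator is efficient in accesses and registers, but its unitaries come from a Gram identity, and we do not know whether they have small circuits. Finally, our bounds match only up to logarithms. They do not decide the conjecture of Ref. [3] about the factor $\log\frac d\delta$.

## VII. Conclusion

We have determined, up to logarithms, the number of accesses needed to estimate a sparse mean of a bounded random vector with any given number of experiment registers. For $\varepsilon\le1/\sqrt d$, the rate $\sqrt d/\varepsilon$ of Ref. [3] remains optimal with as many as $\sqrt r/\varepsilon$ registers. Beyond that point the product of registers and accesses is about $\sqrt{rd}/\varepsilon^2$, until both reach $(rd)^{1/4}/\varepsilon$.
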